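\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lb}{\mathbf{L}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Rnd}{\operatorname{Rnd}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Asynchronous Nonconvex Inference on Randomly Split Data:\\
Near-Optimal Dependence on Dimension and Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider nonconvex nonsmooth empirical risk minimization in $\RR^p$ on a star network of $m$ machines, each of which stores $n$ of the $N=mn$ samples and responds with delay at most $\tau$. Ren and Haupt showed that $O((\tau+1)K)$ iterations give an $\epsilon$-stationary point, where $K=L\Delta/\epsilon^2$, $L$ is a smoothness constant and $\Delta$ bounds the initial gap. On randomly split data, the worst-case gain from Hessian similarity disappears once $p\ge n$. We give a method that needs only $\tilde O\big((\tau+1)(1+K\sqrt{(m+p)/N})\big)$ iterations. The samples are split once and never moved, no similarity is assumed, and the accuracy enters the speedup only through a logarithm. For unequal delays we prove a sharper bound that depends on the whole delay profile. For split-dependent initial points, and in an explicit range of accuracies, a lower bound for all randomized first-order methods matches this bound up to logarithmic factors and an additive $O(\tau+1)$.
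\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a data set is spread over many machines, the time needed to fit a model is often determined by how many times the machines must talk and by how long they wait for one another. Local computation is comparatively cheap. It can replace communication to the extent that the samples on one machine resemble the whole data set. For nonconvex losses this resemblance is hard to use for long, because the iterates adapt to the stored samples.

We study the problem
\begin{equation}\label{problem}
\min_{x\in\RR^p}\ \Lb(x):=f(x)+h(x),\qquad f(x):=\frac1N\sum_{i=1}^N l_i(x).
\end{equation}
The losses $l_i$ are smooth and may be nonconvex, $h$ is proper, closed and convex, and $\Lb$ is bounded below. The network is a star with $m\ge2$ machines. Machine $1$ is the master and the others are workers. Each machine holds $n=N/m$ samples, and $\Lb_j$ denotes the average loss on machine $j$. Given a smoothness constant $L$, a bound $\Delta$ on the initial gap and an accuracy $\epsilon>0$, put
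\[
K:=L\Delta/\epsilon^2 .
\]

The main theorem of Ren and Haupt \cite{RH} shows that their method, EDANNI, reaches a proximal gradient of norm $\epsilon$ in $O((\tau+1)K)$ iterations if all delays are at most $\tau$. (Their proof controls the squared norm, so their $\epsilon$ corresponds to our $\epsilon^2$.) We ask how far this count can be lowered if the samples are dealt to the machines at random, once, before the optimization begins.

\subsection{Main Results}

Let $0=\tau_1\le\tau_2\le\dots\le\tau_m=\tau$ be delay bounds for the individual machines, and write $\theta_j:=\tau_j+1$. For $H\ge1$ define
\begin{equation}\label{Gamma}
\omega_j(H):=\sqrt{\frac1N\min\Big\{m+H,\ \frac{Hm}{j},\ (m-j+1)n\Big\}},\qquad
\Gamma(H):=\max_{j\in[m]}\theta_j\,\omega_j(H).
\end{equation}
Theorem~\ref{upper} gives a method for \eqref{problem} that needs $\tilde O(\tau+1+K\Gamma(p))$ iterations. With high probability over the split, the guarantee holds for all initial points in a given ball with gap at most $\Delta$, and for all arrival sequences at once. Two cases illustrate the bound.
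\begin{itemize}
\item If only the maximum delay is known, as in \cite{RH}, then $\Gamma(p)\le(\tau+1)\sqrt{(m+p)/N}$. Up to logarithms, the speedup is $\sqrt n$ for $p\le m$ and $\sqrt{N/p}$ for $m\le p\le N$.
\item If only $s\le m/2$ workers are delayed, then $\Gamma(p)\le\sqrt{(m+p)/N}+(\tau+1)\sqrt{\min\{2p,sn\}/N}$. In particular, delays of order $\sqrt{m/p}$ on half of the machines leave the order of $\Gamma(p)$ unchanged.
\end{itemize}

Theorem~\ref{lower} shows that, for a guarantee of this kind, $\Gamma(p)$ is the correct factor for every delay profile, provided $K\omega_2(p)$ is at most of order $p$ up to a logarithm. It also shows that workers must do more than evaluate gradients at points sent to them. With equal delays, methods restricted in that way, such as EDANNI, pay the factor $\min\{1,\sqrt{p/n}\}$ in place of $\sqrt{(m+p)/N}$.

\subsection{Related Work}

Methods that aggregate stale gradients are analyzed in \cite{RH,PZZ,FJ}, and delayed variance reduction is studied in \cite{JYL}. These analyses do not concern the gain from a random split into fixed local data sets.

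The best round complexities that we know of for nonconvex problems use Hessian similarity, an idea that goes back to DANE \cite{DANE}. If each $f-\Lb_j$ is $\delta$-smooth, Cen et al.\ \cite[Theorem~5]{Cen} obtain $O(1+(L/\sqrt n+\delta)\Delta/\epsilon^2)$ synchronous rounds by running SARAH on a random worker. This is the work closest to ours. Murata and Suzuki \cite{MS}, Patel et al.\ \cite{Patel} and Jiang et al.\ \cite{JRS} also have a term $\delta\Delta/\epsilon^2$. For random data with additional regularity, uniform convergence bounds $\delta$ at the rate $\sqrt{p/n}$, up to logarithms \cite{MBM}. Under our assumptions $\delta/L$ can indeed be of order $\min\{1,\sqrt{p/n}\}$ (Remark~\ref{sep}). For $p\le n$ our bound therefore improves the worst case of these results by a factor of order $\sqrt{\min\{m,p\}}$, up to logarithms. It still gives a speedup for $n\le p\ll N$, where they give none. For convex problems, Lee et al.\ \cite{Lee} and Shamir \cite{Shamir} exploit random allocation by consuming fresh samples. Our method reuses its samples without limit.

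Several ingredients are borrowed. The local steps use the SARAH estimator \cite{SARAH} with the normalized steps of SPIDER \cite{SPIDER}. Simulating independent samples from a random permutation is an idea from \cite{Lee}. Nested reference points appear in \cite{SNVRG}, lazy refreshes in \cite{LAG}, and the metric median of means, due to Nemirovski and Yudin, in \cite{HS}. Controlling adaptivity by a short description of the state is standard in adaptive data analysis \cite{Dwork}. We use the Brascamp--Lieb inequality for permutations \cite{CLL,BCLM}. The lower bound uses the rotated chain of Carmon et al.\ \cite{CDHS}, with links divided among machines and hidden between rounds as in \cite{AS,Woodworth}.

\noindent\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $\Prox_g(u)=\arg\min_x\{g(x)+\frac12\|x-u\|^2\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The symbol $\tilde O$ hides logarithmic factors.

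\section{Algorithm}

In iteration $t$, the workers that arrive send their messages, and the master computes and replies to them. A worker computes between its arrivals.

\begin{assumption}[Bounded delays]\label{delay}
Machine $j$ arrives at least once in any $\theta_j$ consecutive iterations.
\end{assumption}

The delay condition of \cite{RH} is the case $\tau_2=\dots=\tau_m$. Our method uses only the ordering of the machines, not the values $\tau_j$. In an \emph{exchange}, the master posts a task for some of the machines $1,\dots,k$ and waits for their answers. Each machine receives the task at one arrival and answers at the next, so the exchange takes at most $2\theta_k$ iterations. Every task below needs $O(n)$ loss, gradient and proximal evaluations, and messages of $O(p)$ numbers.

\begin{assumption}[Random split]\label{split}
After the losses, $h$ and the ordering of the machines are fixed, a uniform permutation $\sigma$ of $[N]$ is drawn. Machine $j$ stores the list of samples $\sigma((j-1)n+1),\dots,\sigma(jn)$.
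\end{assumption}

The data themselves are arbitrary. Independent and identically distributed data satisfy Assumption~\ref{split} conditionally on the unordered sample.

Fix a radius $D$ and a failure probability $\beta\in(0,1)$. With a sufficiently large absolute constant $C_0$, set
\begin{gather*}
H=\Big\lceil C_0\Big(p\log\big(N(2+K+LD/\epsilon)\big)+\log\frac1\beta\Big)\Big\rceil,\qquad
\kappa=\frac{\epsilon}{30},\qquad J=\lceil\log_2N\rceil,\\
k_*=\min\{H,\lceil m/2\rceil\},\qquad
b=\max\Big\{1,\Big\lfloor\frac{n}{\lceil H/k_*\rceil}\Big\rfloor\Big\},\qquad
r=\frac{\kappa}{4L\sqrt b}.
\end{gather*}
Let $\Rnd(v)$ be a nearest point to $v$ in the lattice $(2\kappa/\sqrt p)\mathbb Z^p$, so that $\|\Rnd(v)-v\|\le\kappa$. Define
\[
P(x,v):=\Prox_{h/L}(x-v/L),\qquad G(x,v):=L\|x-P(x,v)\|.
\]
The function $G$ is $1$-Lipschitz in $v$. The method is built from three routines.

\emph{Local pass.} Each of the machines $1,\dots,k_*$ cuts $\lfloor n/b\rfloor$ disjoint blocks of length $b$ from fixed positions of its list. To run $\mathrm{Pass}(z,v)$ on a block, its owner draws $b$ independent uniform labels from $[N]$. It replaces the first distinct label by the first sample of the block, the second distinct label by the second sample, and so on. This gives indices $i_1,\dots,i_b$, all stored locally. Starting from $(y_0,v_0)=(z,v)$, the owner does the following for $s=0,\dots,b-1$. If $G(y_s,v_s)\le9\kappa$, it returns $y_s$. Otherwise it sets
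\begin{equation}\label{pass}
y_{s+1}=y_s+r\,\frac{P(y_s,v_s)-y_s}{\|P(y_s,v_s)-y_s\|},\qquad
v_{s+1}=v_s+\nabla l_{i_{s+1}}(y_{s+1})-\nabla l_{i_{s+1}}(y_s).
\end{equation}
If all $b$ steps are taken, it returns $y_b$.

\emph{Estimates from the $k$ fastest machines.} For points $y,z$ let
\[
d(y,z):=\nabla f(y)-\nabla f(z),\qquad e(y,z):=f(y)-f(z)-\langle\nabla f(z),y-z\rangle,
\]
and let $d_j,e_j$ be the same expressions for $\Lb_j$. For $0\le k\le m$ put
\[
\gamma_k:=\begin{cases}\sqrt{1-k/m},&k<H,\\
\min\big\{\sqrt{1-k/m},\ 17\sqrt{H/(kn)}\big\},&k\ge H.\end{cases}
\]
One exchange with machines $1,\dots,k$ gives an estimate $\hat d_k(y,z)$ as follows. If $\gamma_k=\sqrt{1-k/m}$, take $\hat d_k=\frac1m\sum_{j\le k}d_j$. Otherwise, average the $d_j$ within $H$ fixed disjoint groups of $\lfloor k/H\rfloor$ machines. For each group average, find the smallest ball centered at it that contains more than half of the averages, and let $\hat d_k$ be an average whose ball is smallest. The estimate $\hat e_k$ is formed from the $e_j$ by the same rule.

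\emph{Gradient tracking.} For $0\le\ell<J$ let
\[
\rho_\ell:=2^\ell br,\qquad k_\ell:=\min\big\{k\in[m]:\ \gamma_k\le 1/(J2^\ell\sqrt b)\big\},
\]
and let $\rho_J=\infty$ and $k_J=m$. The master stores pairs $(u_\ell,g_\ell)$ for $0\le\ell\le J$. The routine $\mathrm{Grad}(x)$ finds the least level $\ell$ with $\|x-u_\ell\|\le\rho_\ell$ and returns $g=g_\ell+\hat d_{k_\ell}(x,u_\ell)$. It also overwrites all pairs of level below $\ell$ by $(x,g)$. Slow machines are thus consulted only after the iterate has moved far.

\begin{algorithm}[ht]
\caption{Verified local passes from rounded anchors}\label{alg}
\begin{algorithmic}[1]
\STATE Collect $\nabla f(x^0)$ from all machines. Set $x=x^0$ and $(u_\ell,g_\ell)=(x^0,\nabla f(x^0))$ for all $\ell$.
\LOOP
\STATE $g\leftarrow\mathrm{Grad}(x)$.
\STATE If $G(x,g)\le13\kappa$, collect $\nabla f(x)$ from all machines and \textbf{return} $\hat x=P(x,\nabla f(x))$.
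\STATE $z\leftarrow\Prox_{h/L}\big(\Rnd(Lx-g)/L\big)$ and $g'\leftarrow\mathrm{Grad}(z)$.
\STATE Choose a block uniformly at random. Its owner computes $y\leftarrow\mathrm{Pass}(z,\Rnd(g'))$.
\STATE If $\langle g',y-z\rangle+\hat e_{k_0}(y,z)+h(y)-h(z)\le-3\kappa\|y-z\|$, set $x\leftarrow y$. Otherwise set $x\leftarrow z$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} combines these routines. Rounding leaves only $e^{\tilde O(p)}$ possible inputs for a pass. A similarity argument would need one machine to be reliable for all of these inputs. We need only that, for each input, a random block is reliable with probability $1/2$. The union bound is then paid for by all blocks together, and line~7 discards harmful passes.

\section{Theoretical Analysis}

We use the following smoothness condition.

\begin{assumption}[Mean-square smoothness]\label{smooth}
The losses are differentiable, and for all $x,y\in\RR^p$,
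\[
\frac1N\sum_{i=1}^N\|\nabla l_i(x)-\nabla l_i(y)\|^2\le L^2\|x-y\|^2 .
\]
\end{assumption}

This holds if every loss is $L$-smooth. It implies that $f$ is $L$-smooth and that every $l_i$ is $\sqrt NL$-smooth.

\begin{definition}
An initial point is \emph{admissible} if $\|x^0\|\le D$ and $\Lb(x^0)-\inf\Lb\le\Delta$. A point $\hat x$ is an \emph{$\epsilon$-solution} if $\dist(0,\nabla f(\hat x)+\partial h(\hat x))\le\epsilon$ and $\Lb(\hat x)\le\Lb(x^0)$.
\end{definition}

Since $x=\Prox_h(x+u)$ for $u\in\partial h(x)$, an $\epsilon$-solution also satisfies $\|\hat x-\Prox_h(\hat x-\nabla f(\hat x))\|\le\epsilon$, which is the criterion of \cite{RH}.

\begin{theorem}\label{upper}
Let Assumptions~\ref{delay}--\ref{smooth} hold. With probability at least $1-\beta$ over the split, the following claims hold simultaneously for all admissible initial points and all arrival sequences. Here $T$ is the number of iterations of Algorithm~\ref{alg}, and expectations are over its own random choices.
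\begin{itemize}
\item \textbf{(Stationarity).} The algorithm stops almost surely and returns an $\epsilon$-solution.
\item \textbf{(Rate for the Maximum Delay).}
\begin{equation}\label{rate1}
\EE T\le C(\tau+1)\Big(1+K\min\Big\{1,\sqrt{\frac{m+H}{N}}\Big\}\Big).
\end{equation}
\item \textbf{(Rate for the Delay Profile).}
\begin{equation}\label{rate2}
\EE T\le C\big(\tau+1+K\,\Gamma(H)\log^2N\big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{remark}
The bound in \cite{RH} holds for every split and uses the smoothness constant of the $\Lb_j$. When each loss is $L$-smooth, that constant and ours can both be taken to be $L$. On particular data either may be smaller. Running EDANNI or a similarity-based method alongside Algorithm~\ref{alg}, in the same messages, gives the better of the two bounds. For an asymptotic statement, run Algorithm~\ref{alg} from $x^0$ with accuracy $2^{-s}$ and failure probability $2^{-s}\beta$ for $s=1,2,\dots$. With probability at least $1-\beta$, the proximal gradients of the outputs tend to zero. By continuity all their limit points are stationary, and the outputs are bounded if $\Lb$ is coercive.
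\end{remark}

The proof uses five lemmas. Put $D_1:=D+\Delta/\kappa+\kappa\sqrt N/L$. Call a pass \emph{accurate} if
\[
\big\|v_s-v_0-\big(\nabla f(y_s)-\nabla f(y_0)\big)\big\|\le\kappa
\]
for every $s\le b-1$ that it reaches. Let $\mathcal Z$ be the set of pairs $(z,v)$ with $z=\Prox_{h/L}(w/L)$, where $w$ and $v$ are lattice points such that
\[
\|w+\nabla f(0)\|\le2LD_1+2\kappa,\qquad\|v-\nabla f(z)\|\le2\kappa .
\]
This set does not depend on the split.

\begin{lemma}\label{descent}
If $h(x)<\infty$ and $y$ lies on the segment from $x$ to $P(x,v)$, then
\[
\Lb(y)-\Lb(x)\le-\|y-x\|\Big(G(x,v)-\|v-\nabla f(x)\|-\frac L2\|y-x\|\Big).
\]
\end{lemma}

\begin{lemma}\label{blocks}
Let $I_1,\dots,I_M\subseteq[N]$ be disjoint. Suppose that $\phi_a(\sigma)\in[0,1]$ depends only on the restriction of $\sigma$ to $I_a$, and that $\EE\phi_a\le1/16$. Then $\PP(\sum_a\phi_a\ge M/2)\le2^{-M/2}$.
\end{lemma}

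\begin{lemma}\label{passes}
With probability at least $1-\beta/2$ over the split, the following holds for every $(z,v)\in\mathcal Z$: on a uniformly chosen block, $\mathrm{Pass}(z,v)$ is accurate with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{estimates}
With probability at least $1-\beta/2$ over the split, for all $\ell<J$ and all $y,z$ of norm at most $D_1$ with $\|y-z\|\le\rho_\ell$,
\[
\|\hat d_{k_\ell}(y,z)-d(y,z)\|\le\kappa/J,\qquad|\hat e_{k_\ell}(y,z)-e(y,z)|\le\kappa\|y-z\| .
\]
\end{lemma}

\begin{lemma}\label{waiting}
We have $1/b\le8(m+H)/N$ and $\theta_{k_*}\le36\sqrt b\,\Gamma(H)$. Moreover, $\theta_{k_\ell}\le25J2^\ell\sqrt b\,\Gamma(H)$ for $0\le\ell\le J$.
\end{lemma}

The lemmas are proved in the Appendix.

\begin{proof}[\textbf{Proof of Theorem~\ref{upper}}]
Fix a split for which the conclusions of Lemmas~\ref{passes} and \ref{estimates} hold. Neither conclusion involves $x^0$. The arrival sequence affects the duration of the exchanges but not the points computed.

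Call the sequence of arguments $x,z,x,z,\dots$ of $\mathrm{Grad}$ the \emph{path}. We prove the following by induction along the path.
\begin{enumerate}
\item[(a)] Each move lowers $\Lb$ by at least $\kappa$ times its length.
\item[(b)] Each output of $\mathrm{Grad}$ has error at most $\kappa$, and $\|g_\ell-\nabla f(u_\ell)\|\le(J-1-\ell)\kappa/J$ for $\ell<J$.
\end{enumerate}
As long as (a) holds, the path has length at most $\Delta/\kappa$. A candidate $y$ is within $\rho_0=\kappa\sqrt b/(4L)$ of the path. All these points therefore have norm at most $D_1$, so Lemma~\ref{estimates} applies to them.

A call of level $J$ is exact, because $k_J=m$ and the pair of level $J$ is never overwritten. A call of level $\ell<J$ has error at most $(J-1-\ell)\kappa/J+\kappa/J=(J-\ell)\kappa/J$. This preserves (b).

In line~5 we have $z=P(x,\tilde g)$ with $\|\tilde g-g\|\le\kappa$. Since the test in line~4 failed, $L\|z-x\|=G(x,\tilde g)>12\kappa$. Lemma~\ref{descent} then gives $\Lb(z)-\Lb(x)\le-4\kappa\|z-x\|$. The left side of the test in line~7 differs from $\Lb(y)-\Lb(z)$ by at most $2\kappa\|y-z\|$. An accepted candidate therefore satisfies $\Lb(y)-\Lb(z)\le-\kappa\|y-z\|$. This preserves (a) and completes the induction.

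Next we count passes. By (b) and the smoothness of $f$, every input $(z,\Rnd(g'))$ belongs to $\mathcal Z$. Given the past, each pass is thus accurate with probability at least $1/2$. In an accurate pass $\|v_s-\nabla f(y_s)\|\le3\kappa$ for $s\le b-1$. Since $r<9\kappa/L$, Lemma~\ref{descent} applies to each step \eqref{pass} and gives
\[
\Lb(y_{s+1})-\Lb(y_s)\le-r(9\kappa-3\kappa-Lr/2)\le-5\kappa r .
\]
Hence $\Lb(y)-\Lb(z)\le-5\kappa\|y-z\|$, and $y$ is accepted. If the pass takes all $b$ steps, it lowers $\Lb$ by at least $5\kappa\rho_0$. If it stops early, then $G(y,\nabla f(y))\le12\kappa$, so the next test in line~4 succeeds. There are thus at most $1+\Delta/(5\kappa\rho_0)$ accurate passes. Since $\Delta/(\kappa\rho_0)=3600K/\sqrt b$, the total number $V$ of passes satisfies
\begin{equation}\label{V}
\EE V\le2+1440K/\sqrt b .
\end{equation}

In particular, the algorithm stops almost surely. At that time $G(x,\nabla f(x))\le14\kappa$. The vector $L(x-\hat x)-\nabla f(x)+\nabla f(\hat x)$ belongs to $\nabla f(\hat x)+\partial h(\hat x)$ and has norm at most $28\kappa\le\epsilon$. Lemma~\ref{descent} and (a) give $\Lb(\hat x)\le\Lb(x)\le\Lb(x^0)$. This proves the first claim.

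The run consists of $4V+3$ exchanges, each lasting at most $2\theta_m$ iterations. So \eqref{rate1} follows from \eqref{V}, Lemma~\ref{waiting} and $b\ge1$.

For \eqref{rate2}, consider a level $\ell\ge1$. It is used only if the path has moved more than $\rho_{\ell-1}$ since $u_{\ell-1}$ was last set, and its use resets $u_{\ell-1}$. It is therefore used at most $\Delta/(\kappa\rho_{\ell-1})=7200\cdot2^{-\ell}K/\sqrt b$ times. By Lemma~\ref{waiting}, these calls take at most $CJK\Gamma(H)$ iterations. All levels $\ell\ge1$ together take at most $CJ^2K\Gamma(H)$.

The first and last exchanges take at most $4\theta_m$ iterations. At most $4V+1$ exchanges remain, and each is a pass or has level $0$. Each takes at most $C\min\{\theta_m,J\sqrt b\,\Gamma(H)\}$ iterations. By \eqref{V}, their expected total is at most $C(\theta_m+JK\Gamma(H))$. Adding these bounds proves \eqref{rate2}.
\end{proof}

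\subsection{Lower Bounds}

In a \emph{first-order method}, each machine accesses its own samples through at most $Q$ calls that return $(l_i(x),\nabla l_i(x))$. The method may be randomized, may send messages of any size, and may know the split and the arrival sequence. It is \emph{passive} if each worker's query points are fixed at the beginning of each period between its arrivals. EDANNI with a first-order subproblem solver is passive. Put $R_*:=p/\log(pNQ)$.

\begin{theorem}\label{lower}
Let $h=0$ and $D\ge CpN^4\epsilon/L$. Suppose that a first-order method returns an $\epsilon$-solution within $T$ iterations with probability greater than $1/2$ over the split and its own choices. Suppose that it does so for all losses and arrival sequences satisfying Assumptions~\ref{delay}--\ref{smooth}, and for every rule that assigns an admissible initial point to each split. Then
\begin{equation}\label{low1}
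T\ge\theta_j\Big(\frac{c}{\log N}\min\{K\omega_j(p),R_*\}-2\Big),\qquad j=2,\dots,m.
\end{equation}
If the method is passive, then also
\begin{equation}\label{low2}
T\ge\theta_2\Big(c\min\big\{K,\ K\sqrt{p/n},\ R_*\big\}-2\Big).
\end{equation}
\end{theorem}

Algorithm~\ref{alg} with $\beta=1/8$, stopped at eight times the bound \eqref{rate2}, meets the hypothesis with $Q=O(nT)$. We also have $\theta_1\omega_1\le\sqrt2\,\theta_2\omega_2$ and $\Gamma(H)\le\sqrt{H/p}\,\Gamma(p)$. Hence, whenever $K\omega_2(p)\le R_*$, the bounds \eqref{rate2} and \eqref{low1} agree up to logarithmic factors and an additive $O(\tau+1)$.

The proof rests on one construction. A \emph{pattern} is a list $(S_1,\dots,S_B)$ of $q$-element subsets of $[N]$ such that no index lies in more than two of them. Let the workers in a set $\cW$ arrive exactly at the multiples of $\theta$, and let all other machines arrive in every iteration. The \emph{parties} are the individual machines in $\cW$ and the coalition of all the others. A pattern \emph{obstructs} a split if, for each party, some $S_a$ contains none of its samples. For a passive method with $\cW=\{2,\dots,m\}$ and $B=1$, we require this only of the master.

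\begin{lemma}\label{hard}
Let $\Pi$ be a family of at most $N^{2p}$ patterns with common $B$ and $q$. Suppose that the arrival sequence above satisfies Assumption~\ref{delay}, and that with probability at least $3/4$ some member of $\Pi$ obstructs the split. Then every method as in Theorem~\ref{lower} has
\[
T\ge\theta\Big(\frac cB\min\big\{K\sqrt{q/N},R_*\big\}-2\Big).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{lower}}]
Fix $j\ge2$ and take $\theta=\theta_j$. Any $\cW\subseteq\{j,\dots,m\}$ is then consistent with Assumption~\ref{delay}.

Suppose first that $p\ge m$ or $j>m/2$. Let $\cW$ consist of the last $\min\{m-j+1,\lfloor m/2\rfloor\}$ machines, and put $q=\min\{p,n|\cW|\}$. Let $\Pi$ contain all pairs of $q$-element sets. Every split is obstructed by a pair with $S_1$ stored inside $\cW$ and $S_2$ stored outside it. Moreover, $N\omega_j(p)^2\le\min\{2p,(m-j+1)n\}\le3q$. Lemma~\ref{hard} gives \eqref{low1}.

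Now suppose that $p<m$ and $j\le m/2$. Take
\[
\cW=\{j,\dots,m\},\qquad q=\min\{p,j\}\Big\lfloor\frac m{2j}\Big\rfloor\le\frac m2,\qquad
B=1+\min\{n+1,\lceil\log_2(4m)\rceil\}.
\]
Fix disjoint $q$-element sets $S_1,\dots,S_{B-1}$, which is possible since $(B-1)q\le N$. A given machine meets all of them with probability at most $(q/m)^{B-1}\le2^{-(B-1)}$, and it never does so if $B-1=n+1$. With probability at least $3/4$, therefore, every machine misses one of them.

Fix also $2jn$ disjoint cells of size $\lfloor m/(2j)\rfloor$ in $[N]$, and let $S_B$ range over the unions of $\min\{p,j\}$ cells. This gives at most $N^p$ patterns. The coalition holds fewer than $jn$ samples, so it misses at least $jn$ cells, and hence some choice of $S_B$. Finally, $N\omega_j(p)^2\le\min\{2m,pm/j\}\le8q$ and $B\le C\log N$. Lemma~\ref{hard} again gives \eqref{low1}.

For \eqref{low2}, take $\theta=\theta_2$, $\cW=\{2,\dots,m\}$ and $B=1$. Fix $2n$ disjoint cells of size $\lfloor m/2\rfloor$, and let $S_1$ range over the unions of $\min\{p,n\}$ cells. The master misses at least $n$ cells, so every split is obstructed. Since $q/N\ge\min\{p,n\}/(3n)$, Lemma~\ref{hard} gives the claim.
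\end{proof}

\begin{remark}\label{sep}
Take $m=n=p$, equal delays, $D=CpN^4\epsilon/L$ and $\sqrt p\le K\le R_*$. For large $p$, passive methods need $\Omega((\tau+1)K)$ iterations, whereas Algorithm~\ref{alg} needs $\tilde O((\tau+1)K/\sqrt p)$. In the instance used for \eqref{low2}, the function $f-\Lb_1$ coincides near $x^0$ with the rescaled chain from the proof of Lemma~\ref{hard}. Its smoothness constant is therefore at least $cL\min\{1,\sqrt{p/n}\}$ for every split. Thus Theorem~\ref{upper} cannot be obtained from a better estimate of the similarity constant.
\end{remark}

\section{Conclusion}

One random split of the data lowers the iteration bound of \cite{RH} for nonconvex nonsmooth problems from $O((\tau+1)K)$ to $\tilde O(\tau+1+K\Gamma(p))$. The speedup lasts until the dimension is comparable with the total sample size, and the weights $\omega_j$ quantify how much each delayed worker costs. The matching lower bound has three limitations. It uses an initial point that depends on the split, it covers $K\omega_2(p)\le R_*$, and its losses are in general $L$-smooth only in mean square. We do not claim optimality outside this setting.

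\appendices
\section{Proofs of Lemmata}

\subsection{Proof of Lemma~\ref{descent}}

Let $w=P(x,v)$. Since $L(x-w)-v\in\partial h(w)$, we have $h(w)-h(x)+\langle v,w-x\rangle\le-L\|w-x\|^2$. For $y=x+\alpha(w-x)$ with $\alpha\in[0,1]$, convexity gives
\[
h(y)-h(x)+\langle v,y-x\rangle\le-\alpha L\|w-x\|^2=-G(x,v)\|y-x\| .
\]
Add $f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$ and apply the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma~\ref{blocks}}

We use the following case of the inequality in \cite{BCLM}. If $w_a>0$ depends only on the restriction of $\sigma$ to $I_a$, then
\begin{equation}\label{BL}
\EE\prod_a\sqrt{w_a}\le\prod_a\sqrt{\EE w_a}.
\end{equation}
We recall its semigroup proof. Let $\mathcal Dw(\sigma)=\sum_\xi(w(\sigma\xi)-w(\sigma))$, where $\xi$ runs over all transpositions. These are closed under conjugation, so $\sigma\xi$ may be replaced by $\xi\sigma$ in the sum. Hence $w_{a,t}=e^{t\mathcal D}w_a$ still depends only on the restriction to $I_a$. It is positive and tends to $\EE w_a$ as $t\to\infty$.

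Put $W_t=\prod_a\sqrt{w_{a,t}}$ and $\eta_{a,\xi}=w_{a,t}(\sigma\xi)/w_{a,t}(\sigma)$. For each $\xi$, at most two of these ratios differ from $1$. The inequality between arithmetic and geometric means gives
\[
\partial_tW_t=W_t\sum_\xi\sum_a\frac{\eta_{a,\xi}-1}{2}\ \ge\ W_t\sum_\xi\Big(\prod_a\sqrt{\eta_{a,\xi}}-1\Big)=\mathcal DW_t .
\]
Since $\EE\,\mathcal DW_t=0$, the mean $\EE W_t$ is nondecreasing. This proves \eqref{BL}.

Now take $w_a=16^{\phi_a}\le1+15\phi_a$. Then $\EE w_a\le2$, so $\EE\,4^{\sum_a\phi_a}\le2^{M/2}$. Markov's inequality completes the proof. \qed

\subsection{Proof of Lemma~\ref{passes}}

If $b=1$, every pass is accurate. Otherwise the number $M$ of blocks is at least $k_*\lceil H/k_*\rceil\ge H$.

Fix $(z,v)$ and a block. Given the pattern of coincidences in an independent uniform sequence, its distinct values form a uniform list without repetitions. The block is also such a list, and it is independent of the labels. Under the joint law of the split and the labels, $i_1,\dots,i_b$ are therefore independent and uniform on $[N]$.

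The point $y_{s+1}$ is determined by $i_1,\dots,i_s$. Hence $v_s-v_0-(\nabla f(y_s)-\nabla f(y_0))$, frozen when the pass stops, is a martingale. By Assumption~\ref{smooth}, each increment has second moment at most $L^2r^2$. By Doob's inequality, the pass is inaccurate with probability at most $bL^2r^2/\kappa^2=1/16$.

Let $\phi_a(\sigma)$ be the probability, over the labels, that the pass on block $a$ is inaccurate. Since $f$ does not depend on $\sigma$, the function $\phi_a$ depends only on the entries of that block. By Lemma~\ref{blocks}, the average of the $\phi_a$ is below $1/2$ except with probability $2^{-H/2}$.

It remains to count $\mathcal Z$. The unit ball has volume at most $(2\pi e/p)^{p/2}$. Comparing volumes shows that a ball of radius $\rho$ contains at most $(3+3\rho/\kappa)^p$ lattice points. Thus $|\mathcal Z|\le(81+54LD_1/\kappa)^p$, where $LD_1/\kappa=30LD/\epsilon+900K+\sqrt N$. For large $C_0$ we get $|\mathcal Z|2^{-H/2}\le\beta/2$. \qed

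\subsection{Proof of Lemma~\ref{estimates}}

Let $\zeta_i(y,z)$ denote either of the vectors
\[
\nabla l_i(y)-\nabla l_i(z),\qquad\int_0^1\big(\nabla l_i(z+t(y-z))-\nabla l_i(z)\big)\,dt .
\]
In both cases $\frac1N\sum_i\|\zeta_i\|^2\le L^2\|y-z\|^2$. Averages of the first vector give $d$ and $d_j$. Averages of the second, paired with $y-z$, give $e$ and $e_j$. Fix $\ell<J$ and write $k=k_\ell$, so that $\gamma_kL\rho_\ell\le\kappa/(4J)$.

Suppose that $\gamma_k=\sqrt{1-k/m}$. By the Cauchy--Schwarz inequality, the omitted samples contribute at most $\gamma_kL\|y-z\|$ in norm to $\frac1N\sum_i\zeta_i$. Both claims then hold for every split.

Otherwise $k\ge H$, and each group contains at least $kn/(2H)$ samples drawn without replacement. For fixed $y,z$, Chebyshev's inequality shows that a group average of the $\zeta_i$ differs from the full average by more than $4\sqrt{2H/(kn)}\,L\|y-z\|$ with probability at most $1/16$. By Lemma~\ref{blocks}, more than half of the groups obey this bound except with probability $2^{-H/2}$.

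Take a $\nu$-net of the ball of radius $D_1$ with at most $(3D_1/\nu)^p$ points, where $\nu=\kappa/(96J\sqrt NL)$. The union bound over pairs of net points, levels and the two choices of $\zeta_i$ costs $2J(3D_1/\nu)^{2p}2^{-H/2}$. This is at most $\beta/2$ for large $C_0$. Moving $y$ and $z$ by at most $\nu$ changes each $\zeta_i$ by at most $2\sqrt NL\nu$. So for all $y,z$ in the ball, more than half of the group averages have error at most
\[
\eta:=4\sqrt{2H/(kn)}\,L\|y-z\|+16\sqrt NL\nu .
\]

A ball of radius $2\eta$ around any of these good averages contains a majority. The selected ball therefore has radius at most $2\eta$. It contains a good average, because two majorities intersect. So $\hat d_k$ has error at most $3\eta$. The same argument for the scalars shows that $\hat e_k$ has error at most $3\eta\|y-z\|$. Since $12\sqrt2<17$, we have $3\eta\le\gamma_kL\rho_\ell+\kappa/(2J)\le\kappa/J$. \qed

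\subsection{Proof of Lemma~\ref{waiting}}

Since $\lceil H/k_*\rceil\le2H/k_*$, we have
\[
\frac1b\le\frac{4H}{nk_*}\le\frac{8(m+H)}N .
\]
We claim that
\begin{equation}\label{omega}
\omega_j(H)\ge\tfrac1{25}\min\{\gamma_{j-1},b^{-1/2}\},\qquad j\in[m].
\end{equation}
By \eqref{Gamma}, $\omega_j(H)^2$ is the least of $(m+H)/N$, $H/(jn)$ and $1-(j-1)/m$. The first is at least $1/(8b)$, and the third is at least $\gamma_{j-1}^2$. If $j\le H$, then $j\le2k_*$, so the second is at least $1/(8b)$. If $j>H$, the second is at least $\gamma_{j-1}^2/(2\cdot17^2)$. This proves \eqref{omega}.

Now use $\theta_j\le\Gamma(H)/\omega_j(H)$. For $j=k_*$ we have $\gamma_{j-1}\ge1/\sqrt2$, which gives the bound on $\theta_{k_*}$. For $j=k_\ell$ with $\ell<J$, minimality gives $\gamma_{j-1}\ge1/(J2^\ell\sqrt b)$; this also holds if $j=1$, because $\gamma_0=1$. For $\ell=J$, use $\omega_m(H)\ge N^{-1/2}\ge2^{-J}$. \qed

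\subsection{Proof of Lemma~\ref{hard}}

Let $R=\lfloor c_0\min\{K\sqrt{q/N},R_*\}\rfloor$, where $c_0$ is a small absolute constant. We may assume $R\ge1$, since otherwise the claim is trivial. Note that $R\le p/2$.

\emph{The chain.} Following \cite{CDHS}, let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise, and let $\Phi(t)=\int_{-\infty}^te^{(1-u^2)/2}du$. For $y\in\RR^R$, with $y_0:=1$, define the links
\[
\psi_s(y)=\Psi(-y_{s-1})\Phi(-y_s)-\Psi(y_{s-1})\Phi(y_s),\qquad s\in[R].
\]
They are smooth, satisfy $|\psi_s|\le12$, and have uniformly bounded first and second derivatives. The link $\psi_s$ and its gradient vanish when $|y_{s-1}|\le1/2$. If $s$ is the first index with $|y_s|<1$, then
\begin{equation}\label{slope}
\frac{\partial}{\partial y_s}\sum_{s'}\psi_{s'}(y)\le-\Psi(|y_{s-1}|)\Phi'(y_s)<-1 .
\end{equation}

\emph{One well.} Fix a smooth $\chi:[0,\infty)\to[0,1]$ and a smooth nondecreasing $w:[0,\infty)\to\RR$. We require that $\chi(t)=1$ and $w(t)=t/10-20$ for $t\le130$, and that both vanish for $t\ge400$. Let $U=(U_1,\dots,U_R)$ be a uniformly random orthonormal frame in $\RR^p$. For a pattern $\pi=(S_1,\dots,S_B)$ set
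\[
F_a(u)=\chi(\|u\|^2/R)\sum_{s\equiv a\ (\mathrm{mod}\ B)}\psi_s(U^\top u),\qquad
\varphi_i^\pi(u)=Rw(\|u\|^2/R)+\frac Nq\sum_{a:\,i\in S_a}F_a(u).
\]
These functions vanish for $\|u\|\ge20\sqrt R$. Their average over $i$ is $\varphi(u)=Rw(\|u\|^2/R)+\sum_aF_a(u)$, which does not depend on $\pi$.

We have $\varphi(0)\le-20R$ and $\varphi\ge-32R$. If $\|u\|^2\ge130R$, then $\varphi(u)\ge-19R$. If $\|u\|^2<130R$, the radial term adds $y_s/5$ to the derivative in \eqref{slope}, where $y=U^\top u$. Consequently,
\begin{equation}\label{nosol}
\varphi(u)\le\varphi(0)\ \text{ and }\ |\langle U_R,u\rangle|<1\quad\Longrightarrow\quad\|\nabla\varphi(u)\|>4/5 .
\end{equation}

Any signed sum of links has value $O(R)$, gradient norm $O(\sqrt R)$ and a tridiagonal Hessian of norm $O(1)$. The cutoff $\chi(\|u\|^2/R)$ has gradient norm $O(R^{-1/2})$ and Hessian norm $O(1/R)$. Hence $\sum_a\pm F_a$ has Hessian norm $O(1)$ for every choice of signs. Averaging over the signs gives $\sum_a\|\nabla^2F_a\,v\|^2\le C\|v\|^2$. The radial term also has Hessian norm $O(1)$, and each $i$ lies in at most two of the sets $S_a$. Thus, for an absolute constant $C_1$,
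\begin{equation}\label{ms}
\frac1N\sum_i\|\nabla^2\varphi_i^\pi(u)\,v\|^2\le C_1^2\,\frac Nq\,\|v\|^2 .
\end{equation}

\emph{The losses.} Independently of $U$, choose distinct centers $o_\pi$, $\pi\in\Pi$, uniformly at random from the grid $50\sqrt R\,[N^3]^p$. Define
\[
l_i(x)=2\epsilon\lambda\sum_{\pi\in\Pi}\varphi_i^\pi(x/\lambda-o_\pi),\qquad\lambda=\frac{2C_1\epsilon}{L}\sqrt{\frac Nq}.
\]
These losses are independent of the split. The wells have disjoint supports, so integrating \eqref{ms} along segments proves Assumption~\ref{smooth}.

For each split choose a pattern $\pi$ that obstructs it, or any pattern if there is none, and let $x^0=\lambda o_\pi$. The initial gap is at most $24\epsilon\lambda R$, which is at most $\Delta$ for small $c_0$. Also $\|x^0\|\le50\lambda\sqrt{Rp}\,N^3\le D$. So $x^0$ is admissible.

\emph{Progress of the method.} Condition on an obstructed split, on $o_\pi$ and on the random choices of the method. Cut the run whenever messages pass from $\cW$ to the master or back. This gives at most $2T/\theta+3$ stages, and different parties do not communicate within a stage. Suppose, for a contradiction, that $B(2T/\theta+3)<R$.

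For a party in stage $t\ge1$, let $s^*$ be the first index greater than $B(t-1)$ whose link it does not hold. Then $s^*\le Bt$. In the passive case with $B=1$, put $s^*=t$ for each worker. Consider a modified run in which all replies omit the other wells, and replies to this party in stage $t$ also omit the links with index greater than $s^*$. The method is extended arbitrarily to inconsistent replies, subject to the same restrictions.

By induction, everything known at the start of stage $t$ of the modified run depends only on $U_1,\dots,U_{B(t-1)}$. Indeed, a party that does not hold link $s^*$ receives only links of smaller index. Its queries and replies in that stage depend only on $U_1,\dots,U_{s^*-1}$. A passive worker's queries are fixed at the start of the stage, so they too depend only on $U_1,\dots,U_{s^*-1}$, while its replies depend only on $U_1,\dots,U_t$. The output depends only on $U_1,\dots,U_{R-1}$, and we assign it $s^*=R$.

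Index the possible queries by stage, machine and call number. Together with the output, there are at most $2RNQ$ of them. Fix one such point $x$ and put $u=x/\lambda-o_\pi$. Given $U_1,\dots,U_{s^*-1}$, each $U_s$ with $s\ge s^*$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. The standard spherical cap bound gives
\[
\PP\big(\|u\|\le20\sqrt R,\ |\langle U_s,u\rangle|>1/2\big)\le2e^{-p/(6400R)} .
\]
The modified run is also independent of the other centers. The point $x/\lambda$ is within $20\sqrt R$ of at most one grid point, so it lies in another well with probability at most $(|\Pi|-1)/(N^{3p}-1)\le N^{-p}$. The probability that any of these events occurs is at most
\[
2RNQ\big(2Re^{-p/(6400R)}+N^{-p}\big)\le1/4
\]
for small $c_0$, because $1\le R\le c_0p/\log(pNQ)$.

If none of the events occurs, every omitted term vanishes, together with its gradient, at the query concerned. The true and modified runs then coincide. By \eqref{nosol}, the output has objective value greater than $\Lb(x^0)$ or gradient norm greater than $8\epsilon/5$, so it is not an $\epsilon$-solution.

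Including the unobstructed splits, the success probability is at most $1/4+1/4$. The same bound holds for some fixed choice of $U$ and the centers, which contradicts the hypothesis of Theorem~\ref{lower}. Therefore $T\ge\theta(R/(2B)-3/2)$, and the lemma follows with $c=c_0/2$. \qed

\end{document}
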